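# Conflicting Independences and the Detection of Unfaithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

A failure of the Causal Faithfulness Condition is detectable when the observed distribution is faithful to no causal structure. We determine how many independence relations it takes to expose such a failure. Say that a structure explains some independence relations if it entails them and entails no false one. We prove that a distribution is faithful to a directed acyclic graph as soon as every **two** of its independence relations have a common explanation. When hidden variables are allowed, with or without selection bias, the exact number is **four**. When feedback is allowed, no number suffices. The results require no distributional assumption, and hold even for arbitrary tables of test outcomes. They yield a complete list of the testable consequences of faithfulness for conditional independence, and a bound on causal ambiguity that does not depend on the number of variables.

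## 1. Introduction

To predict the outcome of an intervention from passive observations, one needs to know something about causal structure. Graphical methods extract this knowledge from conditional independence, with the help of two assumptions. The Causal Markov Condition (CMC) says that the independence relations entailed by the true structure hold. The Causal Faithfulness Condition (CFC) says that no others do.

Zhang and Spirtes (2008) asked how much of the second assumption can be checked. They called a failure of the CFC *detectable* if the distribution is faithful to no directed acyclic graph (DAG). They proved that, given the CMC and Minimality, every undetectable failure violates a condition on triangles. This describes the untestable part of the CFC. For the testable part they gave one concrete check, also used in the Conservative PC algorithm (Ramsey et al. 2006): look for two screening-off sets that disagree about an unshielded triple. They left open how to check for the remaining detectable failures, and what happens when some variables are unobserved.

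The literature suggests that the general answer should be complicated. Undirected and decomposable models have short axiomatizations (Pearl and Paz 1987, de Campos 1996; compare the conflict-free dependencies of Beeri et al. 1983). But Pearl's (1988) axioms for DAGs are incomplete, and no finite list of that kind can complete them (Geiger 1987, Li 2008). Probabilistic independence itself obeys irreducible laws with arbitrarily many premises (Studený 1992).

The known characterizations of faithfulness are accordingly global. Verma and Pearl (1992) construct a candidate graph and compare it with the whole list of independences. Lam et al. (2022) characterize faithfulness by the uniqueness of a minimal model. Sadeghi (2017), whose work is closest to ours and covers hidden variables, asks for a preordering of all the variables with respect to which the independences are stable. None of these bounds the number of independences responsible for a failure. Since orientations propagate along arbitrarily long paths, one might expect there to be no bound.

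We show that for acyclic structures there is one, and we find it exactly.

| Admissible causal structures | Independences needed to expose every detectable failure |
|---|---|
| DAGs over the observed variables | 2 |
| DAGs with hidden variables | 4 |
| DAGs with hidden and selection variables | 4 |
| Directed graphs with feedback | no finite number |

Section **2** introduces explanations and conflicts. Section **3** treats DAGs over the observed variables. Section **4** treats hidden variables, selection and feedback. Section **5** draws a consequence for robust inference, and Section **6** concludes. Longer arguments are in the appendices.

## 2. Independence Tables and Causal Explanations

### 2.1 Independence Tables

Let V be a finite set of observed variables. A *statement* ⟨x,y|C⟩ says that the distinct variables x and y are independent given C ⊆ V∖{x,y}. Its *endpoints* are x and y, in no particular order, and its *support* is C∪{x,y}. We abbreviate T∪{z} and T∖{z} as T+z and T−z.

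A *table* is any set J of statements. The table I(P) contains the statements true of a distribution P. The table I(G) contains the statements over V that a causal structure G entails by d-separation. Independence between sets of variables reduces to such statements (Matúš 1992). Thus the CMC says that I(G) ⊆ I(P), and the CFC adds the reverse inclusion. A table may also record the hypotheses accepted by statistical tests, in which case it need not obey any laws of probability.

### 2.2 Explanations and Conflicts

Fix a class of causal structures.

> **Explanation and Conflict:** A structure G *explains* a set S of statements in J if S ⊆ I(G) ⊆ J. A subset of J is a *conflict* if no structure in the class explains it.

An explanation of S may ignore the other independences, but it must respect all the dependences. A failure of the CFC is detectable exactly when I(P) as a whole is a conflict.

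Two features of a statement constrain its explanations. A variable z outside the support *spoils* ⟨x,y|C⟩ ∈ J if ⟨x,y|C+z⟩ ∉ J. A statement ⟨x,y|C⟩ ∈ J is *irreducible* if ⟨x,y|C−z⟩ ∉ J for every z ∈ C. Any statement in J can be pruned to an irreducible one by deleting variables one at a time.

**Lemma 1:** Let G be a DAG, possibly with hidden variables, that explains σ in J.

(a) A variable that spoils σ is not an ancestor of any member of the support of σ.

(b) If σ is irreducible, every member of its conditioning set is an ancestor of an endpoint.

Proof: See Appendix C.

For faithful G, these are the rules on which Claassen and Heskes (2011) base their account of causal discovery. What matters here is that they hold in every explanation of the single statement σ.

## 3. A Reduction of Detectable Unfaithfulness to Pairs

In this section the admissible structures are the DAGs over V. Consider three detectable failures discussed by Zhang and Spirtes.

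In the first, influence fails to pass along x → y → z, so that both ⟨x,z|∅⟩ and ⟨x,z|y⟩ hold. A DAG entailing both would make y independent of x or of z. Hence the two statements conflict.

In the second, a bell responds to whether two coins agree, and is independent of each coin. A DAG entailing these two independences would make the bell independent of one coin given the other. Again two statements conflict.

In the third, the chain Pill → Pregnancy → Flow → Thrombosis is cancelled by a direct arrow from Pill to Thrombosis. Suppose there is no other coincidence. Then ⟨Pill, Thrombosis|∅⟩ conflicts with ⟨Pill, Flow|Pregnancy⟩. By Lemma 1, an explanation must contain Pill → Pregnancy → Flow ← Thrombosis. It must also join Pregnancy and Thrombosis, since no set omitting Flow screens them off. Either direction of that arrow destroys one of the two statements.

The pattern is completely general.

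**Theorem 1:** A table J equals I(G) for some DAG G over V if and only if J contains no conflict of at most two statements.

Proof: See Appendix C.

A single statement ⟨x,y|C⟩ is never a conflict: take a complete DAG ordered C, x, y, and then the rest, and delete x → y. So two is the exact number. Combining this with Theorem 2 of Zhang and Spirtes (2008) gives a full decomposition of the CFC.

**Corollary 1:** Given the CMC, the CFC holds if and only if Minimality holds, Triangle-Faithfulness holds, and no two independence statements true of P conflict.

Theorem 1 does not say that every conflict contains a conflicting pair, which is false. Let J be the separation table of an undirected cycle on n ≥ 5 vertices. For each vertex, take the statement that its two neighbors are independent given everything else. These n statements conflict, because the last vertex in any explanation is a collider on the cycle. Yet any fewer than n/2 of them are explained by a suitable fan triangulation, oriented without unshielded colliders. The theorem guarantees that a long conflict is always accompanied by a short one somewhere in the table.

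Nor can the dependences used to establish a conflict be bounded in number.

**Proposition 1:** For every k there is a positive distribution that is faithful to no DAG, even with hidden variables, although all its independences together with any k of its dependences are reproduced by some DAG over V.

Proof: See Appendix B.

Thus no axioms whose instances each mention boundedly many statements can characterize faithfulness, with or without hidden variables. This extends the negative results cited in Section **1**. Theorem 1 shows that, for DAGs, the unboundedness lies entirely on the side of the dependences.

## 4. A Further Characterization with Hidden Variables

Hidden variables make explanations easier to find, and pairs no longer suffice. Consider six variables whose only independences are

σ = ⟨a,b|∅⟩, τ = ⟨c,d|∅⟩, α = ⟨a,y|x⟩, β = ⟨c,x|y⟩.

In an explanation of all four, α makes x an ancestor of a or y. Since x spoils σ, it must be an ancestor of y. In the same way, β and τ make y an ancestor of x. So the four conflict. Appendix B shows that any three have an explanation, and that this is the table of a positive distribution.

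No failure needs more than four. To show this, we identify three kinds of check, none of which refers to a causal graph or a causal ordering. The first is familiar from Pearl (1988), and is a form of the gaussoid axioms of Lněnička and Matúš (2007).

> **Local Condition:** For all distinct x, y, z outside C:
>
> (L1) If ⟨x,z|C+y⟩ ∈ J, then ⟨x,y|C+z⟩ ∈ J if and only if ⟨x,y|C⟩ ∈ J.
>
> (L2) If ⟨x,y|C⟩ and ⟨x,y|C+z⟩ are in J, then so is ⟨x,z|C+y⟩ or ⟨y,z|C+x⟩.
>
> (L3) If ⟨x,y|C⟩ and ⟨x,z|C⟩ are in J, then so is ⟨x,y|C+z⟩.

Write z ≼ t if z spoils no statement whose support contains t. When z ⋠ t, a single statement witnesses the fact, and z is not an ancestor of t in any explanation of that statement.

A *circle* is a nonempty set Z of variables, together with a choice for each z ∈ Z of an irreducible statement, such that:

- z belongs to the conditioning set of its statement; and
- each endpoint t of that statement either belongs to Z or satisfies z ⋠ t.

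The *cost* of the circle is the number of distinct statements chosen, plus the number of these pairs (z,t) with t ∉ Z. In the example, {x,y} is a circle of cost four.

> **No-Circle Condition:** There is no circle of cost at most four.

Call two variables *adjacent in J* if no statement of J has them as its endpoints.

> **Collider Condition:** Let x, c₁, …, cₖ, y be distinct variables, with consecutive ones adjacent in J. Suppose cᵢ ⋠ u whenever u is next to cᵢ in this sequence. Then ⟨x,y|C⟩ ∉ J for every C containing c₁, …, cₖ.

**Theorem 2:** For the class of DAGs with hidden variables, and any table J, the following are equivalent.

1. J = I(G) for some G in the class.
2. J contains no conflict of at most four statements.
3. J satisfies the Local, No-Circle and Collider Conditions.

When these hold, J is the table of a DAG without hidden variables if and only if every two variables adjacent in J are comparable under ≼.

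The equivalence of 1 and 2 also holds for the class of DAGs with hidden and selection variables. In neither class can four be replaced by three.

Proof: See Appendices B and C.

Zhang and Spirtes noted a Duhemian difficulty: a detected failure might be blamed on the CMC over the observed variables instead of the CFC. Theorem 2 says exactly when hidden variables can account for the pattern of independences. They can if only comparability fails. They cannot if any of the three conditions fails.

Acyclicity might seem the main obstacle to such bounds. In fact the bounds depend on it.

**Theorem 3:** For every k there is a regular Gaussian distribution P such that any k statements of I(P) are explained by a directed graph over V with cycles allowed, but I(P) is not the d-separation table of any directed graph, even with cycles and hidden variables.

Proof: See Appendix B.

## 5. Robust Causal Inference with a Check for Conflicts

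After detecting a failure, one can mark parts of the output as ambiguous (Ramsey et al. 2006, Jahn et al. 2026), or search for a graph that disagrees with few test results (Hyttinen et al. 2014). Either way, one wants to know how much ambiguity a few accidental independences can cause.

Call G a *best explanation* of J if I(G) is maximal, under inclusion, among the tables of admissible structures contained in J. Let k(G) = |J∖I(G)| be the number of independences it leaves unexplained.

**Theorem 4:** Put h = 2 for DAGs over V, and h = 4 for DAGs with hidden variables, with or without selection. For every table J,

$$\sum_G h^{-k(G)} \le 1,$$

where the sum ranges over the Markov equivalence classes of best explanations. In particular, at most hᵏ of these classes have k(G) ≤ k. Neither value of h can be lowered.

Proof: Starting from J, repeat the following until the current table is that of an admissible structure. Choose a conflict of at most h statements in the current table, and delete one of its members uniformly at random. Theorems 1 and 2 guarantee that such a conflict exists.

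Fix a best explanation G. While I(G) is contained in the current table, every conflict has a member outside I(G). So the inclusion survives each step with probability at least 1/h. After at most k(G) such steps the process stops, and by maximality it stops at I(G). The process therefore ends at I(G) with probability at least $h^{-k(G)}$. These events are disjoint for different classes, which proves the inequality.

Equality holds in the first example of Section **3**, with two classes, and in the example of Section **4**, with four. In both, k(G) = 1 for each class. Q.E.D.

Under the CMC, Minimality and Triangle-Faithfulness, the true DAG is a best explanation of I(P) (Zhang 2013). If at most k statements hold accidentally, its pattern is therefore on a list of at most 2ᵏ patterns, however many variables there are. Branching on conflicts to depth k produces the list. Here k counts statements, and one cancellation of parameters can produce many of them.

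## 6. Conclusion

The check in the Conservative PC algorithm looks for two independences that cannot both have a causal explanation. We have shown that every detectable failure of faithfulness has this form. With hidden variables the same is true of four independences, and three explicit conditions exhaust what conditional independence can reveal.

These results bound the size of a conflict. They do not make one quick to find, since a full table has exponentially many entries. Which restrictions on the true structure permit a fast search remains open.

## Appendix A  Graphical Notions and Known Results

A *mixed graph* has edges → and ↔ and no directed cycle. An(U) is the set of ancestors of U, including U itself. A set U is *ancestral* if An(U) = U. By latent projection, the tables of DAGs with hidden variables are exactly the tables of mixed graphs over V (Verma and Pearl 1990, Richardson 2003).

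For T ⊆ V, let Γ(T) be the undirected graph on T that joins x and y when the induced graph G[T] has a path between them whose interior vertices, if any, are all colliders. For a DAG this is the moral graph of G[T].

A *district* of G[T] is a connected component of its bidirected part. Two vertices are joined in Γ(T) exactly when both lie in Δ∪Pa(Δ) for some district Δ, with parents taken in G[T]. In particular:

**(A1)** If z has no child in T, its neighbors in Γ(T) are the other members of Δ∪Pa(Δ), where Δ is the district of z. They form a clique.

For an undirected graph M and a set U of its vertices, let M/U be the graph on U that joins x and y when M has a path between them with no interior vertex in U.

**Separation criterion** (Lauritzen et al. 1990, Richardson 2003). A statement with endpoints x, y and support U belongs to I(G) if and only if xy ∉ Γ(An(U))/U. The criterion also holds, with moral graphs, for directed graphs with cycles (Spirtes 1995).

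It has two immediate consequences for a statement ⟨x,y|C⟩ ∈ I(G).

**(A2)** Adding to C an ancestor of the support preserves membership in I(G).

**(A3)** If A is ancestral and contains x and y, then ⟨x,y|C∩A⟩ ∈ I(G).

The table of any DAG satisfies (L1)–(L3) (Pearl 1988). So does any table obtained from it by hiding or conditioning on variables.

An undirected graph is *chordal* if it has no chordless cycle of length at least four. A chordal graph that is not complete has two nonadjacent vertices whose neighborhoods are cliques (Dirac 1961). Removing such vertices repeatedly gives:

**(A4)** Given a clique O in a chordal graph, the vertices can be ordered, with O first, so that the earlier neighbors of every vertex form a clique.

## Appendix B  The Examples

We construct distributions as follows. For B ⊆ V with |B| ≥ 2, let P_B be the distribution on {−1,1}^V proportional to 1 + ½∏_{v∈B} x_v. It violates ⟨s,t|C⟩ exactly when {s,t} ⊆ B ⊆ C∪{s,t}.

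If we draw independently from several distributions, and let each variable be the tuple of its values, the resulting table is the intersection of their tables. To realize J, it therefore suffices to find, for each statement outside J, a positive distribution that satisfies J and violates that statement.

**The four-statement example.** Let J = {σ,τ,α,β} as in Section **4**, and let ⟨s,t|C⟩ ∉ J.

- If {s,t} is not one of ab, cd, ay, cx, use P_{\{s,t\}}.
- For ⟨a,y|∅⟩, use a chain of noisy copies a → x → y, with the other variables independent. Treat ⟨c,x|∅⟩ symmetrically.
- In all other cases use P_B with B = C∪{s,t}.

This realizes J. To explain {σ,τ,α}, take x → y and join all other pairs by ↔, except ab, cd and ay. To explain {σ,α,β}, take x → y → c and join all other pairs by ↔, except ab, ay and cx.

In each graph the separation criterion gives the three required statements and no others. Indeed, omitting a required conditioning variable opens a path through it. Adding any further variable creates a collider path within the ancestral set of the support. The other two triples are symmetric.

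Since x and y are spoilers, (A2) shows that neither can be an ancestor of a selection variable. So the four statements also conflict when selection is allowed.

**Proof of Proposition 1.** Let V = {x,y}∪Q with |Q| > 2ᵏ+2k, and let J = {⟨x,y|∅⟩, ⟨x,y|Q⟩}. The second statement is irreducible, and every member of Q spoils the first. By Lemma 1, J is a conflict.

To realize J, use P_{\{s,t\}} for endpoints other than {x,y}. For ⟨x,y|C⟩ with ∅ ≠ C ≠ Q, choose c ∈ C and w ∈ Q∖C. Let w be a noisy copy of y, let c be a noisy copy of the product xw, and let the other variables be independent fair signs.

Now take k statements outside J. There are distinct r, s ∈ Q that are endpoints of none of them, such that each of the k conditioning sets contains both or neither. Put Z = Q∖{r,s}. Take a complete DAG on Z, and add:

- x → r;
- arrows from r and y to every member of Z;
- arrows from x, r and every member of Z to s.

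This DAG entails J. Its nonadjacent pairs avoiding r and s are xy and the pairs xz with z ∈ Z.

Given a set C containing neither r nor s, the path x → r → z is open. If C ≠ ∅, some path x → r → z ← y is open. Given a set containing both, x → s ← z is open. If C ≠ Q, some path x → s ← z ← y is open. Hence the DAG entails none of the k statements. Q.E.D.

**Proof of Theorem 3.** Let q = 2k, and split V into sets X and Y of size q² each. Let J be the separation table of the complete bipartite graph on X and Y. Its statements are those whose endpoints lie on one side and whose conditioning set contains the other side. Some regular Gaussian distribution has exactly this table (Lněnička and Matúš 2007).

Given k statements, partition the sides into blocks X₁,…,X_q and Y₁,…,Y_q of size q, placing distinct endpoints in distinct blocks. Give the j-th member of Xᵢ, and likewise the i-th member of Yⱼ, all other members of Xᵢ∪Yⱼ as parents.

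This graph is strongly connected, so its d-separations are the separations of its moral graph. The moral graph is the complete bipartite graph with each block made into a clique. Its separations belong to J and include the k statements.

Suppose next that J = I(G) for a directed graph G. Discard hidden vertices that are not ancestors of V, and let Γ be the moral graph. Then Γ/V is the complete bipartite graph. But Γ/V is a union of cliques of two kinds:

- an observed vertex having no hidden parent, together with its parents;
- the observed neighbors of one connected component of the hidden part of Γ.

Each such component contains a parent of an observed vertex, and the hidden parents of one vertex lie in a single component. So there are at most |V| = 2q² cliques. Each covers at most one edge of a bipartite graph, whereas there are q⁴ > 2q² edges. Q.E.D.

## Appendix C  Proofs

**Proof of Lemma 1.** Part (a) follows from (A2) and I(G) ⊆ J. For (b), suppose some members of the conditioning set are ancestors of neither endpoint. Let z be the last of them in a topological order. Then z is not an ancestor of the rest of the support. By (A3), deleting z gives a statement in I(G) ⊆ J, contrary to irreducibility. Q.E.D.

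For a table J and T ⊆ V, let **M(T)** be the undirected graph on T that joins x and y when ⟨x,y|T∖{x,y}⟩ ∉ J. These graphs determine J. For distinct x, y, z ∈ T, the Local Condition reads:

- **(L1)** If xz ∉ M(T), then xy ∈ M(T) if and only if xy ∈ M(T−z).
- **(L2)** If xy lies in neither M(T) nor M(T−z), then xz ∉ M(T) or yz ∉ M(T).
- **(L3)** If xy ∉ M(T−z) and xz ∉ M(T−y), then xy ∉ M(T).

Each rule, taking the two directions of (L1) separately, passes from two statements to a statement or a disjunction of statements. Hence **a table with no conflict of at most two statements satisfies the Local Condition**: apply the rule in an explanation of its premises.

**Lemma 2:** Let J satisfy the Local Condition, and let U ⊆ T.

(a) Suppose no path of M(T) between x, y ∈ U has a nonempty interior contained in T∖U. Then xy ∈ M(U) if and only if xy ∈ M(T). In particular, M(U) ⊆ M(T)/U.

(b) If no member of T∖U spoils a statement whose support contains U, then M(U) = M(T)/U.

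(c) Let σ ∈ J have support T, and let u, z ∉ T be distinct. If u does not spoil σ, and z spoils no statement with support T+u, then z does not spoil σ.

Proof: By (L1), deleting a vertex can change only edges between its neighbors. Deleting the members of T∖U one at a time gives (a). Under the hypothesis of (b), no deletion loses an edge between remaining vertices, and by (L2) each deletion joins all the neighbors of the deleted vertex. This gives (b).

For (c), let x and y be the endpoints. The edge xy is absent from M(T) and M(T+u). By (L2) we may assume that xu ∉ M(T+u). Both xy and xu are then absent from M(T+u+z). By (L1), xy ∉ M(T+z). Q.E.D.

For an ordering π of V, let V_v consist of v and its predecessors. Let G_π be the DAG with u → v exactly when u precedes v and uv ∈ M(V_v). The next fact is standard for graphoids (Pearl 1988).

**Lemma 3:** If J satisfies the Local Condition, then I(G_π) ⊆ J. If I(G) ⊆ J and π is a topological order of the DAG G, then G_π is a subgraph of G.

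Proof: Let T be ancestral in G_π, with last member v. It contains all neighbors of v in M(V_v), so by Lemma 2(a), v has the same neighbors in M(T). By (L1), each edge of M(T) lies in M(T−v) or within Pa(v)+v. Induction gives M(T) ⊆ Γ(T). Lemma 2(a) and the separation criterion now give I(G_π) ⊆ J.

For the second claim, a predecessor of v that is not its parent in G is d-separated from v by the other predecessors. Q.E.D.

### Proof of Theorem 1

If J = I(G), then G explains every subset of J. For the converse, suppose J has no conflict of at most two statements. We use induction on |V|, the case |V| ≤ 1 being trivial.

Call a proper subset of V *tight* if it is the support of a statement that every variable outside it spoils. Let A be a maximal tight set, or A = ∅ if there is none. Put D = V∖A and M = M(V). Call an ordering *admissible* if it lists A first.

**Step 1: Every ρ ∈ J belongs to I(G_π) for some admissible π.**

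Take an explanation G of ρ and, if A ≠ ∅, of the statement that makes A tight. By Lemma 1(a), A is ancestral in G. So G has an admissible topological order π. By Lemma 3, G_π is a subgraph of G, and hence entails ρ.

By (A3) and Lemma 3, it follows that

(1)  if x, y ∈ A and ⟨x,y|C⟩ ∈ J, then ⟨x,y|C∩A⟩ ∈ J.

**Step 2: The restriction J_A of J to A is the table of a DAG H.**

Take two statements of J_A, an explanation G of them in J, and a topological order π of G. Construct the DAG G′ from J_A and the restriction of π to A, as before Lemma 3. By (1), every arrow of G′ belongs to G_π, and hence to G. So G′ entails both statements. By Lemma 3, I(G′) ⊆ J_A. The induction hypothesis now applies to J_A.

**Step 3: If A ⊊ T, then M(T) = M/T.**

We show by downward induction on T that no statement σ with support T is spoiled. This is vacuous for T = V. Otherwise T is not tight, so some u ∉ T does not spoil σ. By induction and Lemma 2(c), no other variable does. Now apply Lemma 2(b).

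Consequently, for admissible π, v ∈ D, and u preceding v,

(2)  u → v is in G_π if and only if M has a path from u to v whose interior vertices all follow v.

**Step 4: Three kinds of statement are absent from J.**

(i) If xy is an edge of M with an end in D, then ⟨x,y|C⟩ ∉ J for every C.

(ii) If x and y are joined by a path of M inside D that avoids C, then ⟨x,y|C⟩ ∉ J.

(iii) If a, b ∈ A are joined by a path of M whose interior lies in D and meets C, then ⟨a,b|C⟩ ∉ J.

By Step 1, it suffices to show that no admissible G_π entails these statements. For (i), use (2).

For the others, let Z ⊆ D be connected in M, with first member z₀. From any other v ∈ Z, follow a path in Z toward z₀ until it first reaches a vertex earlier than v. By (2), that vertex is a parent of v. Thus z₀ has directed paths inside Z to all of Z. Also by (2), every member of A with an M-neighbor in Z is a parent of z₀.

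For (ii), take Z to be the whole path. Then x and y are joined in G_π by a path inside Z without colliders. For (iii), take Z to be the interior. Then a → z₀ ← b, and z₀ has a descendant in C. Both paths are active.

**Step 5: The graph M⁺, obtained from M by making A a clique, is chordal.**

Suppose it has a chordless cycle of length at least four. The cycle has at most two vertices in A, and if two, they are consecutive. Choose consecutive vertices p, q, r, s so that its vertices in A are among q and r. Let R ⊆ D be the rest of the cycle, and put T = V∖R.

The vertex q has no M-neighbor in R+s. So Step 3 gives qs ∉ M(T). Prune the corresponding statement to an irreducible one. We claim that p and r survive.

If r were deleted from a support U ⊆ T, then (L2) would give qr ∉ M(U) or rs ∉ M(U). The latter contradicts (i). The former contradicts (i) unless q, r ∈ A. In that case it contradicts (iii), applied to the path around the cycle through s.

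If p were deleted, then pq ∉ M(U) or ps ∉ M(U). These contradict (i) and (ii), respectively.

So some irreducible statement with endpoints q, s conditions on p and r. By symmetry, another with endpoints p, r conditions on q and s. In a common explanation, Lemma 1(b) makes each of the four vertices a proper ancestor of another of them. This contradicts acyclicity.

**Step 6: The faithful DAG.**

Order A topologically for H, and then order D by (A4), applied to M⁺. Call this ordering π\*. The earlier neighbors of each z ∈ D form a clique in M⁺. They also form a clique in M, because two such neighbors a, b ∈ A are joined in M by (iii), with C = V∖{a,b}.

Let G\* be the DAG constructed from π\*. Its restriction to A is H. A path as in (2) can always be shortened at its latest interior vertex, so the parents of z ∈ D are just its earlier M-neighbors. The moral graph of H is M(A), which is contained in M by (1). Hence the moral graph of G\* is contained in M.

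Lemma 3 gives I(G\*) ⊆ J. For the reverse inclusion, let M\*(T) denote the graphs of the table I(G\*). For T ⊆ A we have M\*(T) = M(T). For T ⊋ A, Lemma 2(a) and Step 3 give

M\*(T) ⊆ M\*(V)/T ⊆ M/T = M(T).

Every initial segment of an admissible π is of one of these two kinds. So the DAG constructed from I(G\*) and π is a subgraph of G_π. Applying Lemma 3 to the table I(G\*), we get I(G_π) ⊆ I(G\*). By Step 1, J ⊆ I(G\*). Q.E.D.

### Proof of Theorem 2

That 1 implies 2 is immediate. Sharpness was shown in Appendix B.

**2 implies 3.** We have already obtained the Local Condition.

Given a circle Z of cost at most four, explain its irreducible statements together with a witness for each pair z ⋠ t counted in its cost. By Lemma 1, each member of Z is a proper ancestor of another member. This is impossible.

We prove the Collider Condition by induction on k. The case k = 0 is the definition of adjacency. Let k ≥ 1, put Q = {c₁,…,cₖ}, and suppose ρ = ⟨x,y|C⟩ ∈ J with Q ⊆ C. Let the mixed graph G′ explain ρ and witnesses for c₁ ⋠ x and cₖ ⋠ y. Ancestors and districts in this argument refer to G′. Since I(G′) ⊆ J, we have M(T) ⊆ Γ(T) for every ancestral T.

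Choose d ∈ Q that is a descendant of c₁ and has no proper descendant in Q. Choose d′ in the same way for cₖ. By Lemma 1(a), d is not an ancestor of x. So d has no child in T = An(Q+x). The induction hypothesis, applied to the sequence from x to d, gives xd ∈ M(T). By (A1), x belongs to the district of d in G′[T] or is a parent of it. The same holds for y and d′ in An(Q+y).

If d ≠ d′, the induction hypothesis also gives dd′ ∈ M(An(Q)). Neither has a child in An(Q), so by (A1) they share a district there.

All these sets lie in W = An(C∪{x,y}). Hence x and y both lie in Δ∪Pa(Δ) for one district Δ of G′[W]. Thus xy ∈ Γ(W), contrary to ρ ∈ I(G′).

**3 implies 1.** Below, "adjacent" means adjacent in J.

**Step 1: The preorder and its separators.**

The relation ≼ is reflexive. It is also transitive. Suppose z ≼ u ≼ t with z ≠ u, and let σ have t, but not z, in its support. If u is in the support, z does not spoil σ because z ≼ u. Otherwise apply Lemma 2(c).

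A *class* is an equivalence class of this preorder. Write ↓U = {z : z ≼ t for some t ∈ U}. Lemma 2(b) gives

(3)  M(U) = M(T)/U whenever U ⊆ T ⊆ ↓U.

If z is in the conditioning set of an irreducible statement with endpoints x and y, then z ≼ x or z ≼ y. Otherwise {z} would be a circle of cost three. Pruning a statement and then adding the rest of ↓{x,y} therefore shows that

(4)  if x and y are nonadjacent, then xy ∉ M(↓{x,y}).

We will repeatedly use the following construction.

**(S)** Suppose x, y ∈ T ⊆ ↓{x,y}. Let Z ∋ x be connected in M(T), and suppose it contains neither y nor a neighbor of y. Then some irreducible statement with endpoints x, y conditions on every vertex that is an M(T)-neighbor of both y and a member of Z.

Indeed, by (3), for C ⊆ T∖{x,y} the statement ⟨x,y|C⟩ is in J exactly when C separates x from y in M(T). Start with the neighbors of y and prune. None of the indicated vertices can be deleted.

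**Step 2: Ordering each class.**

For a class K, let O be the set of variables y such that z ⋠ y for z ∈ K. On K∪O, join the adjacent pairs, and make O a clique. We claim that this graph is chordal. (For tables already known to be faithful, compare the chordality lemmas of Zhang 2008.)

A chordless cycle has at most two vertices in O, and if two, they are consecutive. In the following uses of (S), T is ↓ of the two endpoints, and (4) supplies the required missing edges.

Suppose the cycle is y, z₁, …, zₘ, y′, with y, y′ ∈ O and m ≥ 2. Apply (S) to y and {z₂,…,zₘ}. This gives an irreducible statement with endpoints y, zₘ that conditions on z₁. Symmetrically, one with endpoints y′, z₁ conditions on zₘ. Then {z₁,zₘ} is a circle of cost four.

Otherwise the cycle is y, z₁, …, zₘ, with all zᵢ ∈ K and m ≥ 3. Apply (S) twice.

- With y and {z₂,…,zₘ₋₁}, it gives an irreducible statement with endpoints y, z₂ that conditions on z₁ and zₘ.
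- With z₁ and {z₃,…,zₘ}, it gives one with endpoints z₁, zₘ that conditions on z₂, and also on y if y ∈ K.

If y ∈ K, then {y,z₁,z₂,zₘ} is a circle of cost two. If y ∈ O, then {z₁,z₂,zₘ} is a circle of cost four. This proves the claim.

Order each class K by (A4), with O placed first. Let ≤ be the partial order that agrees with ≼ between different classes and with the chosen order within each class.

**Step 3: The graph.**

For adjacent u and v, put u → v if u < v, and u ↔ v if they are incomparable. Call this mixed graph G. From now on Γ and An refer to G. We claim that

(5)  Γ(U) ⊆ M(U) for every U.

Take a shortest path in G[U] between x and y whose interior vertices are all colliders. If it is a single edge, x and y are adjacent and we are done. Otherwise write it as x, c₁, …, cₖ, y. The Collider Condition applies unless an end edge lies within one class.

Suppose x and c₁ lie in a class K, so that x < c₁. The next vertex w has an edge into c₁, so it lies in O or precedes c₁ in K. By Step 2, x and w are adjacent. If w = y, this is a shorter path. If w = c₂, then w is incomparable with K, so x ↔ c₂ again gives a shorter collider path. The other end is symmetric. This proves (5).

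**Step 4: A criterion for equality.**

Let ⊑ be any partial order with u ⊑ v whenever u → v in G. Call its down-sets *closed*. Call a pair x, y *settled* if it is adjacent, or if xy ∉ M(T) for the least closed T containing both. We show:

(6)  if T is closed and all pairs in T are settled, then M(T) = Γ(T).

This is a variant of the passage from pairwise to global Markov properties (Sadeghi and Lauritzen 2014).

Use induction on |T|. Let Z be the set of maximal elements of T, and suppose xy ∉ Γ(T). We prove xy ∉ M(T) by a second induction, on the number of endpoints outside Z.

If Z ⊆ {x,y}, this holds because the pair is settled. Otherwise take z ∈ Z∖{x,y}. The first induction gives xy ∉ M(T−z). By (A1), we may assume that xz ∉ Γ(T).

- If y ∈ Z, the first induction gives xz ∉ M(T−y), and (L3) applies.
- If y ∉ Z, the second induction gives xz ∉ M(T), and (L1) applies.

Together with (5), this proves (6).

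**Step 5: Every pair is settled for ≤.**

Let x and y be nonadjacent, with classes K and L. Use induction on the size of W = ↓{x,y}. By (4), xy ∉ M(W). We must shrink W to the least ≤-closed set containing x and y.

Suppose first that x and y are comparable, say y < x. By (4), each member of K has only adjacent variables as neighbors in M(W). Delete the members of K later than x, beginning with the last.

When z is deleted from the current set T, it has no child in T. As long as no edge has been created, its M(T)-neighbors are adjacent to it. By (A1) and (5), they form a clique of M(T). So by (L1), this deletion creates no edge either. Hence x, y is settled.

Now suppose K and L are incomparable. Delete their members later than x and y respectively, always removing the last remaining member of a class. We claim that each current set T has the following property:

(7)  every edge of M(T) between K and L joins adjacent variables.

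This holds for W by (4). Suppose that deleting z from T first destroys it, where by symmetry z ∈ K. By (L1), there are nonadjacent x′ ∈ K and y′ ∈ L that are both M(T)-neighbors of z. By (7), z and y′ are adjacent.

If x′z ∈ Γ(T), then (A1) and (5) give x′y′ ∈ M(T), contrary to (7). So x′z ∉ Γ(T). The set T∖L is closed, and its pairs are settled by the induction hypothesis. By (6), x′z ∉ M(T∖L).

Since x′z ∈ M(T), Lemma 2(a) gives a path x′, y₁, …, yᵣ, z in M(T) with r ≥ 1 and all yᵢ ∈ L. Take a shortest one. If r = 1, then (7) gives x′ ↔ y₁ ↔ z, contrary to x′z ∉ Γ(T). So r ≥ 2.

Apply (S) in T, first to x′ and {y₂,…,yᵣ}, and then to z and {y₁,…,yᵣ₋₁}. We obtain an irreducible statement with endpoints x′, yᵣ that conditions on z and y₁. We obtain another with endpoints z, y₁ that conditions on x′ and yᵣ. This is a circle of cost two.

Hence (7) persists, and x, y is settled.

**Step 6: Passing to the ancestor relation.**

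Among partial orders that contain the arrows of G and settle every pair, take a minimal one, ⊑. One exists by Step 5.

Suppose it is not the ancestor relation of G. Then there are u ⊏ v, with nothing strictly between them, such that u → v is not in G. Deleting just this relation leaves a partial order containing all the arrows.

Consider a nonadjacent pair x, y, with least closed set T in the old order. Its least closed set in the new order is T or T−u. In the latter case, v is the only element of T strictly above u in the old order, so u has no child in T. By (6) and (A1), its neighbors in M(T) form a clique. By (L1), xy ∉ M(T−u). Every pair therefore remains settled, contradicting minimality.

So (6) holds for all ancestral sets of G. For any U we have An(U) ⊆ ↓U, and (3) gives

M(U) = M(An(U))/U = Γ(An(U))/U.

By the separation criterion, J = I(G).

If adjacent variables are always comparable, this G has no bidirected edges and is a DAG over V. Conversely, in the table of a DAG, u → v implies u ≼ v by (A2).

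**Selection.** A structure with selection variables S entails ⟨x,y|C⟩ when C∪S d-separates x and y. Suppose J has no conflict of at most four statements for this class. We indicate all the changes needed.

The proof of Lemma 1 now shows that a spoiler is not an ancestor of S either. In part (b), the conclusion becomes "an ancestor of an endpoint or of S." The Local Condition follows as before. So does the Collider Condition, with S included in every ancestral set and M evaluated on the observed part. Here d and d′ are not ancestors of S, because c₁ and cₖ are spoilers.

A circle is still contradictory once the explanation includes a statement spoiled by one of its members. The chain of descendants starting from that member never meets an ancestor of S, and so cannot end. This excludes circles of cost at most four that use a pair z ⋠ t. Using a third statement, it also excludes circles of cost two that contain a spoiler.

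Let B be the set of variables that spoil nothing. If nonempty, it is the least class of ≼. Leave this class unordered in Step 2. In Step 3, put no arrows within B. Instead, give each member of B, and each adjacent pair in B, its own selected child. Edges between B and the other variables point out of B.

The separation criterion for this structure uses Γ(An(U)∪B)/U, where Γ now includes the adjacent pairs of B as edges. Inclusion (5) still holds.

Run Steps 4–6 with orders on V∖B, including B in every closed set. In Step 4, take Z to be the maximal elements of T∖B. In Step 5, pairs within B are settled directly by (4). Every circle used in the proof now lies outside B and is of one of the two excluded kinds. Since An(U)∪B ⊆ ↓U for nonempty U, the last calculation again gives J = I(G). Q.E.D.
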